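# A short proof of the minimax bounds for estimating a multidimensional deterministic dynamical system

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuously differentiable map $\phi$ of the unit hypercube into itself is to be estimated from $n+1$ consecutive points of one orbit. Berlinet and Biau [1] bounded the local minimax risk of this problem, with the error weighted by inverse Voronoi spacings. We give a short proof of their theorem, in which one bump function replaces the conjugation of $\phi$ by diffeomorphisms. If the spacings tend to zero, the risk lies between $\|\mathrm d\phi\|_\infty/4$ and $2\|\mathrm d\phi\|_\infty$ for all large $n$. This implies the original bounds with the absolute constant $1/4$. It needs neither a non-degenerate triangulation nor a point at which $\phi$ is expanding.

***Index Terms*** — Deterministic dynamical system, minimax bound, nearest neighbor estimator, Voronoi spacings, fooling function.

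***AMS Classification***: 62G07, 37B20.

## 1 Introduction

When a dynamical system is observed without noise, its trajectory reveals the exact value of the underlying map at finitely many points. The accuracy with which the map can be recovered elsewhere depends on the gaps between these points. Let $K^d=[0,1]^d$, $d\ge 1$, and consider the model

$$X_1=x_1\in K^d,\qquad X_{i+1}=\phi(X_i),\quad i\ge 1, \tag{1.1}$$

where $\phi:K^d\to K^d$ is to be estimated from $X_1,\dots,X_{n+1}$. For $d=1$, Guerre and Maës [2] expressed the optimal rate through the spacings of the ordered observations. Berlinet and Biau [1] treated every dimension, with a rate function $r_n$ built on a triangulation of the Voronoi cells. Their main result (Theorem 3.1 of [1]) bounds the local minimax risk weighted by $r_n$ from above and from below.

The difficulty lies in the lower bound. Following [2], the proof in [1] compares $\phi$ with a conjugate map $H\circ\phi\circ H^{-1}$, where $H$ moves only the points of one simplex. One must show that $H$ is a global diffeomorphism preserving the triangulation, control the differential of its inverse, and invert $\phi$ locally to see that the conjugate is far enough from $\phi$. These steps are the source of two hypotheses: the simplices must not degenerate, and $\phi$ must be expanding near some point.

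The present note avoids all of these steps. The observations depend only on the values of $\phi$ at $X_1,\dots,X_n$, so $\phi$ may be altered inside any ball that misses these points. We take the largest such ball and, inside it, pull $\phi$ towards either of two opposite vertices of the cube. By convexity, the two resulting maps still send $K^d$ into itself. They produce the same data, and no estimator can be close to both.

Hiding a bump in a region without data is the classical *fooling function* method of optimal recovery, see Sukharev [6] and Novak [4]. Krieg [3, Section 4] places such a bump in the largest empty ball to bound the error of uniform recovery on the cube, and Schötz and Siebel [5] use bumps in lower bounds for ordinary differential equations. The reduction to two indistinguishable maps and the proof of the upper bound are those of [1]. Our contribution is to show that the fooling function method gives the theorem of [1] directly, under fewer hypotheses and with an explicit constant.

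Section 2 recalls the definition of the rate function. The results are stated in Section 3 and illustrated in Section 4. The proofs, in Section 5, use no result from the works cited.

## 2 Voronoi cells and spacings

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the associated operator norm, and $\|\cdot\|_\infty$ for the supremum of either over the domain of a function. Let $t_+=\max(t,0)$. The vertices $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$ are at distance $\sqrt d$, which is the diameter of $K^d$. Since $K^d$ is convex, a map $\psi$ of class $C^1$ on $K^d$ satisfies the mean value inequality

$$\|\psi(x)-\psi(y)\|\le\|\mathrm d\psi\|_\infty\,\|x-y\|,\qquad x,y\in K^d. \tag{2.1}$$

The initial condition $x_1$ is fixed throughout and is omitted from the notation.

### 2.2 Nearest neighbor and rate function

Let $X_1,\dots,X_{n+1}$ be the observations generated from $x_1$ by a map $\psi:K^d\to K^d$. Set

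$$\rho_n(x;\psi)=\min_{1\le i\le n}\|x-X_i\|,\qquad \delta_n(\psi)=\max_{x\in K^d}\rho_n(x;\psi)>0.$$

Thus $\delta_n(\psi)$ is the radius of the largest open ball centered in $K^d$ that contains none of $X_1,\dots,X_n$. The *nearest neighbor estimator* is $\tilde\psi_n(x)=X_{i+1}$, where $i\le n$ is the smallest index such that $\|x-X_i\|=\rho_n(x;\psi)$.

The rate function is defined in [1] as follows. Each Voronoi cell

$$V_i=\{x\in K^d:\|x-X_i\|=\rho_n(x;\psi)\},\qquad 1\le i\le n,$$

is cut into finitely many $d$-simplices $T_{ij}$ having $X_i$ as a vertex. The *spacing* of $T_{ij}$ is

$$S_{ij}=\max_{x\in T_{ij}}\|x-X_i\|.$$

Every $x\in K^d$ is assigned one simplex that contains it, and $S_n(x;\psi)$ denotes the spacing of that simplex. The *rate function* is $r_n(x;\psi)=1/S_n(x;\psi)$.

Because $T_{ij}\subset V_i$, the spacing $S_{ij}$ is the maximum of $\rho_n(\cdot\,;\psi)$ over $T_{ij}$. The simplices cover $K^d$, and therefore

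$$\rho_n(x;\psi)\le S_n(x;\psi)\le\max_{i,j}S_{ij}=\delta_n(\psi),\qquad x\in K^d. \tag{2.2}$$

This is the only property of the spacings that we shall use. It holds however the cells are triangulated and however ties are broken.

## 3 Minimax estimation of a dynamical system

### 3.1 Local risk and hypotheses

Given $\epsilon>0$ and a $C^1$ map $\phi:K^d\to K^d$, let $\mathcal V_\epsilon(\phi)$ be the set of $C^1$ maps $\psi:K^d\to K^d$ such that

$$\|\psi-\phi\|_\infty\le\epsilon\qquad\text{and}\qquad\|\mathrm d\psi\|_\infty\le 2\|\mathrm d\phi\|_\infty .$$

The *local minimax risk* is

$$\mathcal R_n=\inf_{\hat\psi_n}\ \sup_{\psi\in\mathcal V_\epsilon(\phi)}\big\|r_n(\cdot\,;\psi)\,(\hat\psi_n-\psi)\big\|_\infty .$$

The infimum runs over all estimators, that is, all rules that turn the $n+1$ observations generated by $\psi$ into a function $\hat\psi_n:K^d\to\mathbb R^d$. The rule may depend on $\phi$, $\epsilon$ and $x_1$.

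The theorem of Berlinet and Biau has four hypotheses, the last of which has no label in [1].

- **H1** The largest spacing of the orbit of $\phi$ tends to $0$. By (2.2), this means that $\delta_n(\phi)\to0$.
- **H2** For the orbit of $\phi$, the affine maps $u_{ij}$ that send $T_{ij}$ onto the standard simplex and $X_i$ to the origin satisfy $\|\mathrm du_{ij}\|\,\|\mathrm du_{ij}^{-1}\|\le\beta$, with $\beta$ independent of $n$, $i$ and $j$.
- **H3** The map $\phi$ is of class $C^1$ on $K^d$.
- **H4** For some $z\in K^d$, the differential $\mathrm d\phi(z)$ is invertible, and a $C^1$ local inverse $\phi^{-1}$, defined near $\phi(z)$, satisfies $\|\mathrm d\phi^{-1}\|_\infty<1$.

Under **H1**–**H4**, it asserts that there is a constant $A>0$, independent of $\phi$, such that for all large $n$

$$A\left(\frac1{\|\mathrm d\phi^{-1}\|_\infty}-1\right)\le\mathcal R_n\le2\|\mathrm d\phi\|_\infty . \tag{3.1}$$

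### 3.2 Optimality of the rate function

Our main statement holds for every sample size.

**Theorem 3.1** *Let $\phi:K^d\to K^d$ satisfy **H3**, and let $x_1\in K^d$ and $\epsilon>0$. Then, for every $n\ge1$,*

$$\min\left\{\frac{\|\mathrm d\phi\|_\infty}{4},\ \frac{\min(\epsilon,\sqrt d)}{2\,\delta_n(\phi)}\right\}\le\mathcal R_n\le2\|\mathrm d\phi\|_\infty , \tag{3.2}$$

*and the risk of the nearest neighbor estimator satisfies the upper bound.*

**Corollary 3.1** *Assume **H1** and **H3**. Then, for all large $n$,*

$$\tfrac14\|\mathrm d\phi\|_\infty\le\mathcal R_n\le2\|\mathrm d\phi\|_\infty . \tag{3.3}$$

*If **H4** also holds, then (3.1) is true for all large $n$ with $A=1/4$.*

The corollary contains the theorem of [1] in full, and **H2** plays no part in it. It also shows that, under **H1** and **H3**, the nearest neighbor estimator is eventually minimax up to a factor $8$, in every dimension. We do not claim that the constants in (3.3) are sharp.

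Two further differences from [1] may be noted. First, the constant $A$ produced by the conjugation argument is proportional to $1/\beta$, and $\beta$ may depend on $\phi$ and $x_1$, whereas $1/4$ is absolute. Second, conjugation preserves $X_1,\dots,X_n$ but may move $X_{n+1}$, which the estimator also sees. The maps constructed below preserve all $n+1$ observations.

## 4 An example

Corollary 3.1 covers systems for which **H4** fails. Take $d=2$, let $f(u)=4u(1-u)$ be the logistic map, and set

$$\phi(x,y)=\big(y,f(x)\big),\qquad\text{so that}\qquad \mathrm d\phi(x,y)=\begin{pmatrix}0&1\\4-8x&0\end{pmatrix}.$$

Then $\phi$ is a smooth map of $K^2$ into itself, with $\|\mathrm d\phi\|_\infty=4$. At every point, the differential sends the second basis vector to the first. Its inverse, when it exists, therefore has norm at least $1$, and no point $z$ satisfies **H4**.

To obtain **H1**, start from $x_1=(\sin^2\pi\theta,\sin^2\pi\theta')$. Since $\phi\circ\phi(x,y)=(f(x),f(y))$ and $f(\sin^2t)=\sin^2 2t$, we have

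$$X_{2k+1}=\big(\sin^2(2^k\pi\theta),\ \sin^2(2^k\pi\theta')\big),\qquad k\ge0.$$

List all pairs $(w_m,w'_m)$, $m\geq 1$, of finite binary words of equal length, and let $\theta=0.w_1w_2\dots$ and $\theta'=0.w'_1w'_2\dots$ in base $2$. The points $(2^k\theta,2^k\theta')$ modulo $1$ are then dense in $K^2$, and hence so is the orbit. By compactness, $\delta_n(\phi)\to0$. Consequently, for every $\epsilon>0$, we have $1\le\mathcal R_n\le8$ for all large $n$.

## 5 Proofs of the results

Throughout this section, $L=\|\mathrm d\phi\|_\infty$.

### 5.1 Proof of Theorem 3.1

**Upper bound.** Let $\psi\in\mathcal V_\epsilon(\phi)$ and $x\in K^d$. Let $X_i$ be the nearest neighbor of $x$ among the first $n$ observations generated by $\psi$. By (2.1) and (2.2),

$$\|\tilde\psi_n(x)-\psi(x)\|=\|\psi(X_i)-\psi(x)\|\le2L\,\rho_n(x;\psi)\le\frac{2L}{r_n(x;\psi)} .$$

Hence the risk of $\tilde\psi_n$ is at most $2L$.

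**Lower bound.** Now let $X_1,\dots,X_{n+1}$ be generated by $\phi$. Write $\delta=\delta_n(\phi)$, choose $a\in K^d$ with $\rho_n(a;\phi)=\delta$, and set

$$h=\min\Big\{\frac{L\delta}2,\ \epsilon,\ \sqrt d\Big\},\qquad b(x)=\frac h{\sqrt d}\left(1-\frac{\|x-a\|^2}{\delta^2}\right)_+^2 .$$

The function $b$ is of class $C^1$, because $t\mapsto(t_+)^2$ is. It satisfies $0\le b\le b(a)=h/\sqrt d\le1$, and it vanishes at $X_1,\dots,X_n$. With $s=\|x-a\|/\delta$, its differential is zero for $s\ge1$, while for $s<1$

$$\|\mathrm db(x)\|=\frac h{\delta\sqrt d}\;4s(1-s)(1+s)\le\frac{2h}{\delta\sqrt d}\le\frac L{\sqrt d}, \tag{5.1}$$

since $4s(1-s)\le1$ and $1+s\le2$. For $v\in\{\mathbf 0,\mathbf 1\}$, define

$$\psi_v(x)=\big(1-b(x)\big)\,\phi(x)+b(x)\,v,\qquad x\in K^d .$$

(a) *Both maps belong to $\mathcal V_\epsilon(\phi)$.* The map $\psi_v$ is of class $C^1$, and it takes its values in $K^d$ by convexity. Since $\|v-\phi(x)\|\le\sqrt d$,

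$$\|\psi_v(x)-\phi(x)\|=b(x)\,\|v-\phi(x)\|\le h\le\epsilon .$$

By the product rule and (5.1),

$$\|\mathrm d\psi_v(x)\|\le\big(1-b(x)\big)\|\mathrm d\phi(x)\|+\|\mathrm db(x)\|\,\|v-\phi(x)\|\le2L .$$

(b) *Both maps generate the same data.* For $i\le n$, we have $b(X_i)=0$, so $\psi_v(X_i)=\phi(X_i)=X_{i+1}$. By induction, the first $n+1$ observations generated by $\psi_v$ from $x_1$ are $X_1,\dots,X_{n+1}$. In particular $\delta_n(\psi_v)=\delta$, and (2.2) gives $r_n(a;\psi_v)\ge1/\delta$.

(c) *No estimator is close to both maps.* By (b), a given estimator takes the same value $y$ at the point $a$ under $\psi_{\mathbf 0}$ and under $\psi_{\mathbf 1}$. By (a) and the triangle inequality, its supremum risk over $\mathcal V_\epsilon(\phi)$ is at least

$$\max_{v\in\{\mathbf 0,\mathbf 1\}}\frac{\|y-\psi_v(a)\|}{\delta}\ \ge\ \frac{\|\psi_{\mathbf 1}(a)-\psi_{\mathbf 0}(a)\|}{2\delta}=\frac{b(a)\sqrt d}{2\delta}=\frac h{2\delta}.$$

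The last quantity is the left-hand side of (3.2). ■

### 5.2 Proof of Corollary 3.1

Under **H1**, we have $L\,\delta_n(\phi)\le2\min(\epsilon,\sqrt d)$ for all large $n$, and (3.2) then reduces to (3.3). Under **H4**, the linear maps $\mathrm d\phi^{-1}(\phi(z))$ and $\mathrm d\phi(z)$ are inverse to each other, so $1\le\|\mathrm d\phi^{-1}\|_\infty\,L$. Therefore, for all large $n$,

$$\mathcal R_n\ge\frac L4\ge\frac1{4\|\mathrm d\phi^{-1}\|_\infty}\ge\frac14\left(\frac1{\|\mathrm d\phi^{-1}\|_\infty}-1\right),$$

which is the lower bound of (3.1) with $A=1/4$. ■
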